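# Gauss-Newton-based BFGS method with filter: global linear convergence for a class of singular symmetric equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krejić, Lužanin and Stojkovska proved global convergence of a Gauss-Newton-based BFGS method with a multidimensional filter, assuming a uniformly nonsingular Jacobian and bounded filter entries. We modify the curvature pairs, the scaling and the acceptance test of their method so that neither assumption is needed. For a continuously differentiable symmetric system, the residuals tend to zero provided that an initial level set of the residual norm is bounded and contains no stationary points of that norm other than solutions. If, in addition, the solution is unique and has a nondegenerate weighted homogeneous leading term, then convergence is R-linear, and residual $\epsilon$ is reached in $O(\log(1/\epsilon))$ evaluations. The Jacobian at such a solution may be indefinite and of any corank, and the orders of degeneracy need not be known. If the Jacobian is nonsingular and Hölder continuous at the unique solution, convergence is Q-superlinear.

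**Key words.** BFGS method, filter methods, symmetric nonlinear equations, singular solutions, global linear convergence

**AMS subject classification.** 65H10, 90C53

## 1 Introduction

We study the unconstrained problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f\in C^2(\mathbb R^n), \tag{1}$$

through its optimality system

$$g(x)=0, \tag{2}$$

where $g=\nabla f$. Only values of $g$ are used. The only structure we need is the symmetry of the Jacobian $J(x)=\nabla g(x)$, so saddle point systems are included.

Li and Fukushima [12] introduced a BFGS method for (2) whose matrices approximate the Gauss-Newton matrix $J^2$. They proved global and superlinear convergence for uniformly nonsingular Jacobians. A norm descent version is given in [9], a version with a modified update in [20], and explicit local rates for related updates in [13, 14].

Krejić, Lužanin and Stojkovska [11] combined the method of [12] with a multidimensional filter in the spirit of [6, 7]. Their main result, [11, Theorem 3.3], asserts convergence to the solution of (2). It assumes that the filter entries are bounded (A0), and that $J$ is continuous, symmetric, bounded and uniformly nonsingular near a level set (A1-A3). It gives no rate.

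Much less is known when $J$ is singular at the solution. Broyden's method converges locally and linearly for certain singularities, from suitable starting regions [4, 15]. For convex functions with Lipschitz gradient and bounded level sets, BFGS has the rate $O(1/k)$, which becomes linear under the Polyak-Łojasiewicz inequality [5]. A linear rate for BFGS on the special convex functions $\|Ax-b\|^q$ is proved in [10]. Gradient descent with occasional Polyak steps converges locally and nearly linearly to minimizers with fourth-order growth [3].

In this paper we modify the method of [11] and prove the following, for problems whose residual level set is bounded.

1. Assumption A0 is removed. Nonsingularity is replaced by the condition that $J(x)g(x)\ne0$ at those points of the level set that are not solutions. Then $g(x_k)\to0$.
2. If, in addition, the solution is unique and *weighted regular* (Definition 3.5), then convergence is R-linear, in iterations and also in evaluations of $g$. Weighted regular solutions include all nonsingular ones, as well as degenerate minimizers and saddle points of any corank, with different orders of degeneracy in different directions.
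3. If $J$ is nonsingular and Hölder continuous at the unique solution, then convergence is Q-superlinear.

The second statement is the main contribution. Statements like the first are familiar for regularized methods, and the third shows that the local rate of [12] is retained. To our knowledge, no earlier result gives a global linear rate for a quasi-Newton method at singular solutions of arbitrary corank and order without convexity. Some change to the algorithm is necessary, since the second statement fails for the method of [11].

Section 2 describes the algorithm, and Section 3 contains its analysis. Section 4 verifies the hypotheses for classes of singular problems and shows their limits.

## 2 Algorithm

All norms are Euclidean. We write $g_k=g(x_k)$, $r_k=\|g_k\|$ and $\ln^+t=\max\{0,\ln t\}$.

We first recall the method of [11, 12]. By symmetry, a difference quotient of $g$ along $g_k$ approximates $J(x_k)g_k$, which is the gradient of $\frac12\|g\|^2$. The BFGS matrix is updated with $s=x_{k+1}-x_k$ and $y=g(x_k+\delta)-g_k$, where $\delta=g_{k+1}-g_k$. A trial point $x_k+\lambda p$ is accepted if

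$$\|g(x_k+\lambda p)\|^2-r_k^2\le-\sigma_1\lambda^2r_k^2-\sigma_2\|\lambda p\|^2+\varepsilon_kr_k^2, \tag{3}$$

where $\sigma_1,\sigma_2,\varepsilon_k>0$ and $\sum\varepsilon_k<\infty$.

In [11] a point may also be accepted by a filter. Split the components of $g$ into $m$ blocks, and let $\phi(x)\in\mathbb R^m$ be the vector of block norms. The filter $\mathcal F$ is a finite list of such vectors. For a fixed $\gamma\in(0,1)$, a point $x$ is *acceptable* if

$$\forall\phi'\in\mathcal F\ \ \exists j:\qquad \phi_j(x)<\phi_j'-\gamma\max\{\|\phi'\|,\|\phi(x)\|\}. \tag{4}$$

To *add* $x$ means to append $\phi(x)$ and delete the old entries that are componentwise at least $\phi(x)$.

We keep this filter and make three changes.

- The curvature pair comes from a *probe*, a segment on which $g$ changes by a fixed fraction of $r_k$. Such a segment exists whenever the level set is bounded, even if $J$ is singular. Lengthened secants were used in [19] to overcome noise.
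- The matrix is scaled down when the predicted decrease has been too small on average. Scaling and restarting quasi-Newton matrices are established ideas [16, 18]. Our rule eventually switches itself off at a nonsingular solution.
- Test (3) is replaced by an Armijo test, preceded by the unit step test of [12]. Filter steps must stay below a decreasing ceiling $R_k$, similar to the funnel of [8]. The ceiling replaces A0, and it is the only property of filter steps used in the proofs.

**ALGORITHM P. Gauss-Newton-based BFGS method with filter and probing**

**Step 0.** Choose $x_0$, a symmetric positive definite $B_0$, a filter $\mathcal F$, constants $\beta,\rho,\gamma\in(0,1)$, a ceiling $R_0\ge r_0$ and a positive sequence $t_k\to0$. Set $\eta_{-1}=r_0$ and $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise set $\hat\eta_k=\max\{\eta_{k-1},r_k\}$ and

$$q_k=t_k^{-1}\big(g(x_k+t_kg_k)-g_k\big).$$

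If $q_k=0$, set $w_k=0$, $\eta_k=\hat\eta_k$ and $(x_{k+1},R_{k+1},B_{k+1})=(x_k,R_k,B_k)$, and go to Step 6.

**Step 2 (scaling and direction).** If

$$\sum_{i<k}w_i+\frac{r_k^2}{q_k^TB_k^{-1}q_k}>2(k+1), \tag{5}$$

set $\eta_k=r_k$. Otherwise set $\eta_k=\hat\eta_k$. Put

$$\tilde B_k=(\eta_k/\hat\eta_k)^2B_k,\qquad p_k=-\tilde B_k^{-1}q_k,\qquad a_k=-q_k^Tp_k,\qquad w_k=r_k^2/a_k.$$

**Step 3 (probe).** Starting from $\lambda=1$, find by repeated doubling or repeated halving a number $\lambda_k$ such that $d_k=\lambda_kp_k$ satisfies

$$\|g(x_k+\tfrac12d_k)-g_k\|<\beta r_k\le\|g(x_k+d_k)-g_k\|. \tag{6}$$

Put $\xi_k=\lambda_k/w_k=-q_k^Td_k/r_k^2$.

**Step 4 (update).** Starting with $z=x_k$ and $s=d_k$, compute

$$\delta=g(z+s)-g(z),\qquad y=t_k^{-1}\big(g(z+t_k\delta)-g(z)\big).$$

While $y^Ts<\frac12\|\delta\|^2$, replace $[z,z+s]$ by the half on which the increment of $g$ has the larger norm (either half in a tie), and recompute $\delta$ and $y$. With the final vectors $s_k,y_k$, set

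$$B_{k+1}=\tilde B_k-\frac{\tilde B_ks_ks_k^T\tilde B_k}{s_k^T\tilde B_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}
=\tilde B_k-\frac{q_kq_k^T}{a_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{7}$$

**Step 5 (new iterate).** Put

$$\Lambda_k=\ln(R_0/R_k),\qquad \underline\tau_k=\min\{1,(1+\Lambda_k)/(k+1)\}.$$

Examine the following trial points $x^+$ in order, writing $r^+=\|g(x^+)\|$:

- $x^+=x_k+p_k$, with the decrease test $r^+\le\rho r_k$;
- $x^+=x_k+\tau d_k$ for $\tau=1,\frac12,\frac14,\dots$ as long as $\tau\ge\underline\tau_k$, with the decrease test

$$(r^+)^2\le(1-\tau\xi_k)r_k^2. \tag{8}$$

Let $x_{k+1}$ be the first trial point for which one of the following holds.

(a) It passes its decrease test. Then set $R_{k+1}=R_k\sqrt{r^+/r_k}$.

(b) It fails that test, is acceptable to the filter, and satisfies $r^+\le\rho R_k$. Then add it to the filter and set $R_{k+1}=R_k\min\{\rho,\sqrt{r^+/r_k}\}$.

If there is no such point, set $x_{k+1}=x_k$ and $R_{k+1}=R_k$.

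**Step 6.** Increase $k$ by one and return to Step 1.

The two expressions in (7) agree because $s_k$ is a positive multiple of $p_k$. With the inverse form of the update, the matrix operations cost $O(n^2)$ per iteration.

## 3 Convergence result

Throughout this section we consider runs that do not stop at a solution, so that $r_k>0$ for all $k$.

**Assumptions.**

**H1** The map $g$ is continuously differentiable on $\mathbb R^n$, and $J(x)$ is symmetric for all $x$.

**H2** The set $\Omega=\{x:\|g(x)\|\le(1+\beta)R_0\}$ is bounded.

**Lemma 3.1** *Let H1 and H2 hold. Then Algorithm P is well defined, every $B_k$ is positive definite, $\{R_k\}$ is nonincreasing, $r_k\le R_k$, and $r_k\le\eta_k\le\hat\eta_k\le R_0$. For every $K$,*

$$\sum_{k\le K}\ln\frac{\hat\eta_k}{\eta_k}\le\sum_{k<K}\ln^+\frac{r_k}{r_{k+1}}\le2\Lambda_K. \tag{9}$$

*Moreover, whenever $q_k\ne0$,*

$$\det B_{k+1}\ge\frac{\beta^2}{2w_k\xi_k^2}\det\tilde B_k. \tag{10}$$

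**Proof.** We argue by induction. Suppose that $r_k\le R_k\le R_0$, that $B_k$ is positive definite, and that $q_k\ne0$, since otherwise nothing changes. Then $p_k\neq0$. Halving in Step 3 ends by continuity. Doubling ends because the ray leaves $\Omega$, and $\|g-g_k\|>\beta r_k$ outside $\Omega$.

After $j$ bisections in Step 4, (6) and the triangle inequality give

$$s=2^{-j}d_k,\qquad\|\delta\|\ge2^{-j}\beta r_k. \tag{11}$$

Let $J_1$ and $J_2$ be the means of $J$ over $[z,z+s]$ and $[z,z+t_k\delta]$. Then $\delta=J_1s$ and $y=J_2\delta$, so symmetry gives

$$y^Ts-\|\delta\|^2=\delta^T(J_2-J_1)s. \tag{12}$$

By (11), $\|s\|/\|\delta\|$ is bounded in $j$. Also $J_2-J_1\to0$ as $j\to\infty$, by uniform continuity of $J$ on compact sets. Hence Step 4 ends, with $y_k^Ts_k>0$, and $B_{k+1}$ is positive definite. The BFGS determinant identity and (11) yield

$$\frac{\det B_{k+1}}{\det\tilde B_k}=\frac{y_k^Ts_k}{s_k^T\tilde B_ks_k}\ge\frac{\beta^2r_k^2}{2\lambda_k^2a_k}=\frac{\beta^2}{2w_k\xi_k^2}.$$

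An accepted point has $r^+\le R_k$. Since also $r_k\le R_k$, we get $r^+\le R_k\sqrt{r^+/r_k}$. In all cases of Step 5, therefore,

$$r_{k+1}\le R_{k+1}\le R_k\min\{1,\sqrt{r_{k+1}/r_k}\}.$$

This completes the induction and proves the second inequality in (9). The bounds on $\eta_k$ and $\hat\eta_k$ follow from their definitions.

Finally, put $e_k=\ln(\eta_k/r_k)\ge0$. We have $\hat\eta_0=\eta_0=r_0$. For $k\ge1$,

$$\ln(\hat\eta_k/\eta_k)+e_k=\ln^+(\eta_{k-1}/r_k)\le e_{k-1}+\ln^+(r_{k-1}/r_k).$$

Summation gives the first inequality in (9). $\square$

We analyse each iteration in coordinates adapted to the current level set. The algorithm does not know these coordinates.

**Condition S.** A run satisfies Condition S if there are invertible matrices $D_\eta$ for $0<\eta\le R_0$, constants $M,\mu>0$, and a nondecreasing function $\omega$ with $\omega(t)\to0$ as $t\to0$, with the following properties.

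**S0** In the positive semidefinite order, $D_\eta D_\eta^T$ is nondecreasing in $\eta$, and $\eta^{-2}D_\eta D_\eta^T$ is nonincreasing in $\eta$.

For all large $k$, with $D=D_{r_k}$ and $G_k(u)=r_k^{-1}J(x_k+Du)D$:

**S1** $\|D^{-1}(z-x_k)\|\le1$ whenever $\|g(z)\|\le(1+\beta)r_k$.

**S2** $\|G_k(u)\|\le M$ and $\|G_k(u)-G_k(u')\|\le\omega(\|u-u'\|)$ for $\|u\|,\|u'\|\le3$.

**S3** $\|G_k(0)^Tg_k\|\ge\mu r_k$.

None of these conditions requires $J(x_k)$ to be invertible. From S0 we obtain

$$\|D_\eta^{-1}\|\le\kappa/\eta,\qquad\kappa=R_0\|D_{R_0}^{-1}\|. \tag{13}$$

**Lemma 3.2** *Let H1, H2 and Condition S hold. There is $k_0$ such that, for $k\ge k_0$ and $D=D_{r_k}$,*

$$\|D^Tq_k\|\ge\tfrac12\mu r_k^2,\qquad0<\xi_k\le2M,\qquad\frac{\|D^Ty_k\|^2}{r_k^2\,y_k^Ts_k}\le2M^2. \tag{14}$$

*The number of bisections in Step 4 is bounded independently of $k$. Furthermore, let $\zeta>0$, and let $\tau_0\in\{1,\frac12,\frac14,\dots\}$ satisfy*

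$$8M^2\tau_0+4\omega(2\tau_0)\le\zeta/2. \tag{15}$$

*Then (8) holds with $\tau=\tau_0$ for all large $k$ such that $\xi_k\ge\zeta$.*

**Proof.** Let $k$ be large. By (13), $\|D^{-1}t_kg_k\|\le\kappa t_k\le1$. Symmetry of $J$ gives $D^Tq_k=r_k\bar G^Tg_k$, where $\bar G$ is the mean of $G_k$ over $[0,D^{-1}t_kg_k]$. Thus

$$\|D^Tq_k\|\le Mr_k^2,\qquad\|r_k^{-2}D^Tq_k-r_k^{-1}G_k(0)^Tg_k\|\le\omega(\kappa t_k)\to0. \tag{16}$$

Together with S3, this proves the first inequality in (14). In particular $q_k\ne0$.

By (6) and S1, the vector $v=D^{-1}d_k$ has $\|v\|\le2$. Hence $0<\xi_k=-r_k^{-2}(D^Tq_k)^Tv\le2M$.

Consider any segment in Step 4. By S2, $\|\delta\|\le2Mr_k$, and so $\|D^{-1}t_k\delta\|\le2\kappa Mt_k\le1$. The segments defining $J_1$ and $J_2$ therefore lie in the region covered by S2. By symmetry,

$$\|D^Ty\|=\|(J_2D)^T\delta\|\le Mr_k\|\delta\|.$$

The stopping test of Step 4 now gives the last inequality in (14).

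After $j$ bisections, (11) gives $\|D^{-1}s\|\le2^{1-j}\le2\|\delta\|/(\beta r_k)$. By (12) and S2,

$$\big|y^Ts-\|\delta\|^2\big|\le\frac2\beta\,\omega(2^{1-j}+2\kappa Mt_k)\,\|\delta\|^2.$$

For a fixed large $j$ and all large $k$, the right side is at most $\frac12\|\delta\|^2$. This bounds the number of bisections.

For the last claim, put $F(u)=g(x_k+Du)/r_k$ and $\psi(\tau)=\|F(\tau v)\|^2$. The Jacobian of $F$ is $G_k$, and $\psi(0)=1$. By (16), $\psi'(0)\le-2\xi_k+4\omega(\kappa t_k)$. For $0\le\tau\le1$,

$$|\psi'(\tau)-\psi'(0)|\le2\|F(\tau v)-F(0)\|\,\|G_k(\tau v)v\|+2\|(G_k(\tau v)-G_k(0))v\|\le8M^2\tau+4\omega(2\tau).$$

If $\xi_k\ge\zeta$ and $4\omega(\kappa t_k)\le\zeta/2$, then $\psi'\le-\xi_k$ on $[0,\tau_0]$. Integration gives (8). $\square$

The next lemma adapts the trace and determinant argument of Powell [17] and of Byrd and Nocedal [2] to a metric that changes with the residual.

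**Lemma 3.3** *Let H1, H2 and Condition S hold, and put $W=2+8M^2/\mu^2$. As $K\to\infty$,*

$$\sum_{k=k_0}^Kw_k\le WK+O(1), \tag{17}$$

$$\sum_{k=k_0}^K\ln\frac1{w_k\xi_k^2}\le K\ln\frac2{\beta^2}+4n\Lambda_K+O(\ln K). \tag{18}$$

**Proof.** Put $T(B,\eta)=\eta^{-2}\operatorname{tr}(D_\eta^TBD_\eta)$ and $T_k=T(B_k,\eta_{k-1})>0$. Since $\eta_k\le\hat\eta_k$ and $\eta_{k-1}\le\hat\eta_k$, the two parts of S0 give

$$T(\tilde B_k,\eta_k)=\hat\eta_k^{-2}\operatorname{tr}(D_{\eta_k}^TB_kD_{\eta_k})\le T(B_k,\hat\eta_k)\le T_k.$$

By (7), for $k\ge k_0$,

$$T_{k+1}\le T_k-\frac{\|D_{\eta_k}^Tq_k\|^2}{\eta_k^2a_k}+\frac{\|D_{\eta_k}^Ty_k\|^2}{\eta_k^2\,y_k^Ts_k}.$$

The last term is at most $2M^2$, by S0, (14) and $\eta_k\ge r_k$. Hence $T_{K+1}=O(K)$.

If (5) holds, then $\eta_k=r_k$, and by (14) the subtracted term is at least $\mu^2w_k/4$. These iterations therefore contribute at most $8M^2K/\mu^2+O(1)$ to the sum in (17). If (5) fails at some index in $[k_0,K]$, let $k$ be the last such index. Then $\tilde B_k=B_k$, and so $\sum_{i\le k}w_i\le2(k+1)$. Thus the remaining iterations contribute at most $2(K+1)$, which proves (17).

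By (13), $\operatorname{tr}B_{K+1}\le\kappa^2T_{K+1}$, so $\ln\det B_{K+1}\le O(\ln K)$. On the other hand, $\det\tilde B_k=(\eta_k/\hat\eta_k)^{2n}\det B_k$, so (9) and (10) give

$$\ln\det B_{K+1}\ge\ln\det B_{k_0}+\sum_{k=k_0}^K\ln\frac{\beta^2}{2w_k\xi_k^2}-4n\Lambda_K.$$

Comparing the two bounds proves (18). $\square$

**Lemma 3.4** *Let H1, H2 and Condition S hold. Then $\liminf_{K\to\infty}\Lambda_K/K\ge c$, where $c>0$ depends only on $n,M,\mu,\omega,\beta,\rho$. The number of trial points in Step 5 is bounded independently of $k$, and iterations $0,\dots,K$ use $O(1+\Lambda_K)$ evaluations of $g$.*

**Proof.** Put

$$\zeta=\frac{\beta}{5e\sqrt{2W}},\qquad\theta=\frac{\zeta}{2M},$$

and choose $\tau_0$ as in (15). Define

$$c_1=\tfrac14\min\{\tau_0,\ M^{-1}\ln(1/\rho)\},\qquad c=\min\{1/(2n),\ \tau_0\theta,\ c_1\zeta\}.$$

We show that $1+\Lambda_K\ge cK$ for all large $K$. We may assume that

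$$\Lambda_K\le K/(2n)\quad\text{and}\quad1+\Lambda_K\le\tau_0\theta K, \tag{19}$$

since otherwise there is nothing to prove.

By (17) and concavity of the logarithm, $\sum_{k=k_0}^K\ln w_k\le K\ln W+O(1)$. Adding (18) and using (19), we obtain

$$\sum_{k=k_0}^K\ln\frac1{\xi_k}\le K\ln\frac1{5\zeta}+O(\ln K).$$

The arithmetic-geometric mean inequality then gives $\sum_{k=k_0}^K\xi_k\ge4\zeta K$ for large $K$.

The terms with $k<\theta K$ or $k=K$ contribute at most $\zeta K+4M$ to this sum, because $\xi_k\le2M$. The terms with $\xi_k<\zeta$ contribute at most $\zeta(K+1)$. Hence, for large $K$,

$$\sum_{k\in I}\xi_k\ge\zeta K,\qquad I=\{k:\theta K\le k<K,\ \xi_k\ge\zeta\}.$$

Let $k\in I$. By (19), $\underline\tau_k\le(1+\Lambda_K)/(\theta K)\le\tau_0$. So $x_k+\tau_0d_k$ is on the list of trial points, and by Lemma 3.2 this point or an earlier one is accepted. There are two cases.

- If the point is accepted by (8), then $\Lambda_{k+1}-\Lambda_k=\frac14\ln(r_k^2/r_{k+1}^2)\ge\tau_0\xi_k/4$.
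- If it is accepted by the unit step test or by the filter, then $\Lambda_{k+1}-\Lambda_k\ge\frac12\ln(1/\rho)\ge\xi_k\ln(1/\rho)/(4M)$.

In both cases $\Lambda_{k+1}-\Lambda_k\ge c_1\xi_k$. Since $\{\Lambda_k\}$ is nondecreasing, $\Lambda_K\ge c_1\zeta K$, as required.

It follows that $\underline\tau_k$ is bounded away from zero, which bounds the number of trial points. By Lemma 3.2, Steps 1, 4 and 5 thus need a bounded number of evaluations per iteration.

Step 3 needs at most $|\log_2\lambda_k|+2$ evaluations. Since $\lambda_k=w_k\xi_k$, for $k\ge k_0$ we have

$$|\ln\lambda_k|=\ln\frac1{\lambda_k}+2\ln^+\lambda_k\le\ln\frac1{w_k\xi_k^2}+\ln(2M)+4Mw_k.$$

By (17) and (18), the total number of evaluations is $O(1+K+\Lambda_K)=O(1+\Lambda_K)$. $\square$

We now describe the solutions at which Condition S will be verified. The definition is a variant of the semi-quasi-homogeneity used in singularity theory [1]. Here all components of $g$ are scaled by the same factor.

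**Definition 3.5** A solution $x^*$ of (2) is *weighted regular* if there are an invertible matrix $V$ and exponents $\alpha_1,\dots,\alpha_n\in(0,1]$ with the following property. Put $\Delta_\eta=\operatorname{diag}(\eta^{\alpha_i})$ and $A_\eta=V\Delta_\eta$. As $\eta\downarrow0$, the maps

$$g^\eta(u)=\eta^{-1}g(x^*+A_\eta u)$$

converge together with their first derivatives, uniformly on bounded sets, to a $C^1$ map $h$ with $h(u)\ne0$ for $u\ne0$.

A nonsingular solution is weighted regular, with $V=I$, $\alpha_i=1$ and $h(u)=J(x^*)u$. In general $\nabla h$ may be singular even away from the origin.

**Assumptions.**

**H3** $J(x)g(x)\ne0$ for every $x\in\Omega$ with $g(x)\ne0$.

**H4** System (2) has exactly one solution $x^*$, and it is weighted regular.

**Lemma 3.6** *Let H1, H2 and H4 hold, and suppose that $r_k\to0$. Then Condition S holds with $D_\eta=2LA_\eta$, where $L,M,\mu,\omega$ depend only on $g$. Moreover, $\|A_{r_k}^{-1}(x_k-x^*)\|\le L$ for all large $k$.*

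**Proof.** Passing to the limit in $g^\eta(\Delta_\sigma u)=\sigma g^{\eta\sigma}(u)$ gives $h(\Delta_\sigma u)=\sigma h(u)$ for $\sigma>0$. Differentiation at $\sigma=1$ gives Euler's identity $\nabla h(u)\operatorname{diag}(\alpha_i)u=h(u)$. Taking the inner product with $h(u)$, we get

$$\|h(u)\|^2\le\|u\|\,\|\nabla h(u)^Th(u)\|. \tag{20}$$

Let $b=\min_{\|u\|=1}\|h(u)\|>0$ and $L=\max\{1,4/b\}$. Condition S0 holds because $0<\alpha_i\le1$.

Choose $\sigma_0>0$ such that $\|g^\sigma(u)\|\ge b/2$ for $\|u\|=1$ and $\sigma\le\sigma_0$. For $z\ne x^*$, the function $\sigma\mapsto\|A_\sigma^{-1}(z-x^*)\|$ decreases strictly and continuously from $\infty$ to $0$. Hence $z=x^*+A_\sigma u$ with $\|u\|=1$ for exactly one $\sigma$, and $\sigma\le\sigma_0$ if $z$ is close to $x^*$.

The set $\Omega$ is compact and $x^*$ is the only zero of $g$. So for small $\eta$, every $z\neq x^*$ with $\|g(z)\|\le(1+\beta)\eta$ is that close to $x^*$. For such $z$ we have $\sigma b/2\le\|g(z)\|\le2\eta$, and therefore

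$$\|A_\eta^{-1}(z-x^*)\|=\|\Delta_{\sigma/\eta}u\|\le L. \tag{21}$$

The bound is trivial for $z=x^*$. Applying it with $\eta=r_k$ to both $z$ and $x_k$ proves S1. It also shows that $u_k=A_{r_k}^{-1}(x_k-x^*)$ has $\|u_k\|\le L$.

Next, $G_k(u)=2L\nabla g^{r_k}(u_k+2Lu)$. The map $(\eta,u)\mapsto\nabla g^\eta(u)$, extended by $\nabla h$ at $\eta=0$, is continuous on the compact set $[0,1]\times\{\|u\|\le7L\}$. It is therefore bounded and uniformly continuous there, which gives S2.

Finally, $\|g^{r_k}(u_k)\|=1$, so $\|h(u_k)\|\to1$. By (20),

$$r_k^{-1}\|G_k(0)^Tg_k\|=2L\|\nabla h(u_k)^Th(u_k)\|+o(1)\ge2-o(1).$$

Thus S3 holds with $\mu=1$. $\square$

For the superlinear rate we use the following result of Byrd and Nocedal [2, Theorem 3.2]. Let $\{B_k\}$ be generated by BFGS updates from a symmetric positive definite matrix, with $y_k^Ts_k>0$ for all $k$. If $\sum_k\|y_k-Gs_k\|/\|s_k\|<\infty$ for a symmetric positive definite $G$, then $\|(B_k-G)s_k\|/\|s_k\|\to0$.

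**Theorem 3.7** *Let H1 and H2 hold, and let $\{x_k\}$ be an infinite sequence generated by Algorithm P.*

*(i) Either $g(x_k)\to0$, or $\{x_k\}$ has an accumulation point $\bar x$ with $g(\bar x)\ne0$ and $J(\bar x)g(\bar x)=0$. In particular, H3 implies $g(x_k)\to0$. If H3 holds and the solution $x^*$ is unique, then $x_k\to x^*$.*

*(ii) Let H3 and H4 hold, and put $\alpha=\min_i\alpha_i$. There is $c>0$, depending only on $g$, $\beta$ and $\rho$, such that*

$$\limsup_{k\to\infty}\|g(x_k)\|^{1/k}\le e^{-c},\qquad\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\le e^{-c\alpha}.$$

*The number of backtracking steps per iteration in Step 5 is bounded. As $\epsilon\to0$, the run reaches an iterate with $\|g(x_k)\|\le\epsilon$ within $O(\log(1/\epsilon))$ evaluations of $g$.*

*(iii) Let H3 hold and let the solution $x^*$ be unique. Suppose that $J_*=J(x^*)$ is nonsingular and that $\|J(x)-J_*\|=O(\|x-x^*\|^\nu)$ near $x^*$ for some $\nu>0$. Then, for all large $k$, no rescaling occurs and $x_{k+1}=x_k+p_k$. Moreover, $x_k\to x^*$ Q-superlinearly.*

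**Proof.** (i) If $R_k\to0$, then $r_k\to0$. Otherwise $\{\Lambda_k\}$ is bounded, and (9) shows that $\inf_kr_k>0$.

In the latter case, suppose that $\liminf_k\|J(x_k)g_k\|>0$. Take $D_\eta=(1+\operatorname{diam}\Omega)I$ for all $\eta$. Then S0 and S1 are immediate. Condition S2 follows from $\inf_k r_k>0$ and the continuity of $J$ on a compact neighbourhood of $\Omega$. Condition S3 follows from our supposition and $r_k\le R_0$. Lemma 3.4 now gives $\Lambda_k\to\infty$, a contradiction.

Hence $\liminf_k\|J(x_k)g_k\|=0$, and compactness of $\Omega$ yields the point $\bar x$. Assumption H3 excludes such a point. If $r_k\to0$ and the solution is unique, compactness also gives $x_k\to x^*$.

(ii) By (i), $r_k\to0$, so Lemmas 3.6 and 3.4 apply. The two rates follow from

$$r_k\le R_0e^{-\Lambda_k},\qquad\|x_k-x^*\|\le L\|A_{r_k}\|=O(r_k^\alpha).$$

For $\epsilon<r_0$, let $K+1$ be the first index with $r_{K+1}\le\epsilon$. Then $R_K\ge r_K>\epsilon$, so $\Lambda_K\le\ln(R_0/\epsilon)$. Lemma 3.4 gives the remaining assertions.

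(iii) Here H4 holds with $A_\eta=\eta I$, so (ii) applies. By the proofs of Lemmas 3.2 and 3.6, all segments used in Steps 1 and 4 lie within $O(r_k)$ of $x^*$. Consequently

$$\|J_*^{-1}q_k-g_k\|=o(r_k),\qquad\|y_k-J_*^2s_k\|=O(r_k^\nu)\|s_k\|, \tag{22}$$

and $\sum_kr_k^\nu<\infty$ by (ii).

Put $U_k=\operatorname{tr}(J_*^{-1}B_kJ_*^{-1})$. Rescaling cannot increase this trace. By (7) and (22), for large $k$,

$$U_{k+1}\le U_k-\frac{\|J_*^{-1}q_k\|^2}{a_k}+\frac{\|J_*^{-1}y_k\|^2}{y_k^Ts_k}\le U_k-\frac34w_k+\frac54.$$

The largest eigenvalue of $J_*^{-1}B_kJ_*^{-1}$ is at most $U_k$, so for large $k$ we also have

$$q_k^TB_k^{-1}q_k\ge\frac{\|J_*^{-1}q_k\|^2}{U_k}\ge\frac{3r_k^2}{4U_k}.$$

Combining these inequalities gives

$$\sum_{i<k}w_i+\frac{r_k^2}{q_k^TB_k^{-1}q_k}\le\sum_{i<k}w_i+\frac43U_k\le\frac53k+O(1).$$

Thus (5) fails for all large $k$, and from then on (7) is the ordinary BFGS update of $B_k$.

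By (22) and the theorem of Byrd and Nocedal, $\|(B_k-J_*^2)p_k\|=o(\|p_k\|)$, since $s_k$ is parallel to $p_k$. As $B_kp_k=-q_k$, we obtain

$$J_*^2p_k=-J_*g_k+o(r_k)+o(\|p_k\|).$$

Hence $\|p_k\|=O(r_k)$ and $p_k=-J_*^{-1}g_k+o(r_k)$. It follows that $\|g(x_k+p_k)\|=o(r_k)$, so the first trial point is accepted for all large $k$, and $r_{k+1}/r_k\to0$. Near $x^*$, the quantities $\|g(x)\|$ and $\|x-x^*\|$ are comparable, which completes the proof. $\square$

The theorem covers the setting of [11, Theorem 3.3]. For $R_0=r_0$ and small $\beta$, our set $\Omega$ lies in the level set used there, and A3 implies H3. The proof in [11] also uses boundedness of the level set and uniqueness of the solution. We state these as hypotheses because they do not follow from A0-A3, as $g(x)=\sin x$ with a small initial residual shows.

## 4 Test problems

We report no numerical experiments. Instead, we verify the hypotheses for some singular problems. The first result is a criterion for weighted regularity in terms of derivatives.

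**Proposition 4.1** *Let H1 hold, let $g(x^*)=0$, and let $g$ be $C^\ell$ near $x^*$ for an integer $\ell\ge2$. Let $P$ be the orthogonal projector onto $N=\ker J(x^*)$. Suppose that the derivatives of order less than $\ell$ of the restriction of $g$ to $x^*+N$ vanish at $x^*$, and that*

$$Pg^{(\ell)}(x^*)[v,\dots,v]\ne0\qquad\text{for all }v\in N\setminus\{0\}. \tag{23}$$

*Then $x^*$ is weighted regular.*

**Proof.** Use the exponent $1/\ell$ on $N$ and the exponent $1$ on $N^\perp$. For $v\in N$ and $z\in N^\perp$ we have $g^\eta(v,z)=\eta^{-1}g(x^*+\eta^{1/\ell}v+\eta z)$. Put

$$h(v,z)=J(x^*)z+\tfrac1{\ell!}\,g^{(\ell)}(x^*)[v,\dots,v].$$

The derivative of $g^\eta$ in $z$ converges to that of $h$ by continuity of $J$. Since $J$ is Lipschitz near $x^*$, the derivative in a unit direction $v'\in N$ equals

$$\eta^{1/\ell-1}J(x^*+\eta^{1/\ell}v)v'+O(\eta^{1/\ell}).$$

By Taylor's formula on $x^*+N$, this tends to $g^{(\ell)}(x^*)[v,\dots,v,v']/(\ell-1)!$. Both limits are uniform on bounded sets. Since $g^\eta(0)=h(0)=0$, the values converge as well.

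By symmetry, $PJ(x^*)=0$. So $h(v,z)=0$ and (23) force $v=0$, and then $z=0$. $\square$

For $\ell=2$ the vanishing condition is automatic, and only (23) has to be checked. There is no restriction on $\dim N$.

**Problem 1. Sums of homogeneous functions.** Let

$$f(x)=\sum_jf_j(Q_jx),$$

where the matrices $Q_j$ are the row blocks of an invertible matrix $Q$. Suppose that each $f_j$ is $C^2$, is positively homogeneous of degree $\ell_j\ge2$, and has no critical point except $0$.

Take $V=Q^{-1}$ and the exponent $1/(\ell_j-1)$ on block $j$. Then, for every $\eta$,

$$g^\eta(u)=g(Vu)=\sum_jQ_j^T\nabla f_j(u_j),$$

which vanishes only at $u=0$. This proves H4. Assumption H2 follows from $\|g(A_\sigma u)\|\ge\sigma b$ for $\|u\|=1$, and H3 follows from (20). Hence Algorithm P terminates at the solution or converges R-linearly, from every $x_0$ and every positive definite $B_0$.

This class contains the degenerate saddle $x_1^3-3x_1x_2^2+x_3^6-x_4^2$, the nonconvex objective $x_1^4-x_1^2x_2^2+x_2^4+x_3^8+x_4^2$, and Powell's singular function

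$$(x_1+10x_2)^2+5(x_3-x_4)^2+(x_2-2x_3)^4+10(x_1-x_4)^4.$$

In each case $J$ is singular on an entire hyperplane through the solution, so A3 fails on every level set.

**Problem 2. Sublinear convergence of the method of [11].** Let $f(x)=\frac14\sum_{i=1}^4x_i^4$, a special case of Problem 1. Run the method of [11] from $x_0=(1,1,1,1)$ with $m=4$, $\gamma=\frac12$ and $\mathcal F=\{\phi(x_0)\}$. This value of $\gamma$ and this initialization of the filter are used in the experiments of [11].

Condition (4) would require $\phi_j(x)<0$, so the filter accepts no point. Every step therefore satisfies (3), which gives

$$\|x_{k+1}-x_k\|\le Cr_k\le C\|x_k\|^3$$

for a constant $C$. Suppose that $x_k\to0$ without termination. Since $(1-t)^{-2}\le1+6t$ on $[0,\frac12]$, for large $k$ we have

$$\|x_{k+1}\|^{-2}\le\|x_k\|^{-2}\big(1-C\|x_k\|^2\big)^{-2}\le\|x_k\|^{-2}+6C.$$

Thus $\liminf_k\sqrt k\,\|x_k\|>0$, and convergence is not R-linear.

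**Problem 3. A singularity outside the class.** At a weighted regular solution, (21) places all nearby points with $\|g\|\le\eta$ in an ellipsoid on which $\|g\|=O(\eta)$. For

$$f(x)=(x_2-x_1^2)^2+x_1^4,$$

the points $(\pm t,t^2)$ with $t>0$ have residual norm $4t^3$, while their midpoint has residual norm $2t^2$. So the origin is not weighted regular, and Theorem 3.7 gives no rate for this curved valley.
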